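# The Limits of Quadratic Equations for Orthogonal Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robeva conjectured that certain quadrics cut out the odeco variety of symmetric tensors of order $d$ on $\mathbb C^n$, and later that they generate its prime ideal. We construct counterexamples of the smallest possible dimension in every order $d\ge4$. For these orders, the quadrics cut out the variety exactly when $n\le3$, or when $n\le5$ and $d\le7$. After the equations of the $n$-th secant variety are added, they cut it out exactly when $n\le5$. We also prove the prime ideal conjecture for $n=3$ and every $d\ge3$. Thus that conjecture holds in all orders if and only if $n\le3$.

## 1 Introduction

This paper is about the following question: in which dimensions and degrees can quadratic equations recognize the limits of sums of powers of orthonormal linear forms?

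Let $d\ge3$, and give $V=\mathbb C^n$ the bilinear form $v\cdot w=\sum v_iw_i$. We regard a tensor $T\in S^d(\mathbb C^n)$ both as a symmetric $d$-linear form and as the polynomial $f(x)=T(x,\dots,x)$. Its entries $u_\alpha$ are indexed by exponent vectors $\alpha$ of degree $d$.

**Definition 1.1.** A tensor is *odeco* if $f=\sum_{i=1}^n\lambda_i(v_i\cdot x)^d$ for an orthonormal basis $v_1,\dots,v_n$. The *odeco variety* $Y_{n,d}$ is the Zariski closure of the set of odeco tensors.

Real and complex orthonormal bases give the same closure.

**Definition 1.2.** The ideal $J_{n,d}$ is generated by Robeva's quadrics
$$\sum_{s=1}^n\big(u_{\alpha+e_s}u_{\beta+e_s}-u_{\gamma+e_s}u_{\delta+e_s}\big),\tag{1.1}$$
where $\alpha,\beta,\gamma,\delta$ have degree $d-1$ and $\alpha+\beta=\gamma+\delta$. Its zero set in $S^d(\mathbb C^n)$ is $X_{n,d}$.

Robeva proved that $Y_{n,d}\subseteq X_{n,d}$ and conjectured equality [11, Conjecture 4.2]. The published version makes the stronger conjecture that $J_{n,d}$ is the prime ideal of $Y_{n,d}$ [12, Conjecture 3.2]. The odeco variety also lies in the secant variety $\sigma_n$, the closure of the set of sums of $n$ powers of linear forms. One can therefore ask the weaker question whether $Y_{n,d}=X_{n,d}\cap\sigma_n$.

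For $d\ge4$ we obtain the following answers.

| | $J_{n,d}=I(Y_{n,d})$ | $X_{n,d}=Y_{n,d}$ | $X_{n,d}\cap\sigma_n=Y_{n,d}$ |
|---|---|---|---|
| $n=3$ | yes | yes | yes |
| $n=4,5$ and $d\le7$ | not decided here | yes | yes |
| $n=4,5$ and $d\ge8$ | no | no | yes |
| $n\ge6$ | no | no | no |

Section 2 reviews earlier work. Section 3 constructs the counterexamples and shows that no smaller ones exist. Section 4 proves the prime ideal conjecture for $n=3$.

## 2 Motivation

### 2.1 Recognizing Odeco Tensors

Odeco tensors arise in the method of moments [1]. The quadrics (1.1) for $n=3$ and $d=4$ are used as constraints in the design of frame fields [10]. Over the reals, the quadrics are a complete test: Boralevi, Draisma, Horobeţ and Robeva [3] proved that every real solution is odeco.

Less is known over $\mathbb C$. Robeva [12] showed that $Y_{n,d}$ has dimension $\binom{n+1}2$ and is a component of $X_{n,d}$. She proved the prime ideal conjecture for $n=2$ and all $d$, and checked finitely many further cases by computer, including $n=d=3$.

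### 2.2 Tensors of Order Three

The closest earlier work concerns $d=3$. Koiran [8] interpreted the equations as the commutativity of slices and showed that they do not always suffice. Biaggi, Draisma and Seynnaeve proved the following.

**Theorem 2.1** ([2, Theorem 2.5.2]). *If $n\ge12$, then $X_{n,3}\neq Y_{n,3}$.*

We use several ideas from these papers. The bound on the span of the slices in Lemma 3.4 is a form of an obstruction in [8]. The splitting into unital and nilpotent parts and the link with smoothable algebras appear for $d=3$ in [2]. That paper also studies tensors supported on isotropic subspaces. Its dimension count for them can be repeated in higher order and detects many of our negative cases, though not, for instance, $(n,d)=(6,4)$. Our example in that case is related to the reducibility of the variety of six pairwise orthogonal vectors in $\mathbb C^6$ [5].

### 2.3 Small Algebras and Binary Forms

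We will need two known results.

**Theorem 2.2** (see [4]). *The multiplication of any unital commutative associative $\mathbb C$-algebra of dimension $n\le7$ is a limit of multiplications on the same vector space that are isomorphic to that of $\mathbb C^n$.*

For a form $f$, let $h_k(f)$ be the dimension of the span of its partial derivatives of order $k$. This is the rank of the $k$-th *catalecticant matrix* of $f$. Put $h(f)=\max_kh_k(f)$. Then $h\le n$ on $\sigma_n$.

**Theorem 2.3** (Sylvester; see [6, §1.3]). *A binary form $F$ of degree $e$ is a limit of sums of $r$ powers of linear forms if and only if $h(F)\le r$. Moreover, $h(F)\le\lfloor e/2\rfloor+1$.*

## 3 The Variety of Tensors with Commuting Slices

In this section we compare $X_{n,d}$ and $Y_{n,d}$ as sets.

**Definition 3.1.** The *slices* of $T$ are the symmetric matrices $L(v_1,\dots,v_{d-2})$ defined by
$$L(v_1,\dots,v_{d-2})v\cdot w=T(v_1,\dots,v_{d-2},v,w).$$
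We also write $\mu(v_1,\dots,v_{d-1})=L(v_1,\dots,v_{d-2})v_{d-1}$.

The equations (1.1) say that $\mu(v_1,\dots,v_{d-1})\cdot\mu(w_1,\dots,w_{d-1})$ is symmetric in all its arguments. Exchanging one $v_i$ with one $w_j$ changes this expression by an entry of a commutator of two slices. Such exchanges connect any two ways of dividing the arguments into halves. Hence **the entries of the commutators of slices generate $J_{n,d}$**. Both $X_{n,d}$ and $Y_{n,d}$ are invariant under $O_n(\mathbb C)$.

Our goal is the following classification.

**Theorem 3.2.** *Let $d\ge4$.*

1. *$X_{n,d}=Y_{n,d}$ if and only if either $n\le3$, or $n\le5$ and $d\le7$.*
2. *$X_{n,d}\cap\sigma_n=Y_{n,d}$ if and only if $n\le5$. For $n\le5$, the quadrics (1.1) and the catalecticant minors of size $n+1$ cut out $Y_{n,d}$.*

Two families of tensors account for all the negative cases.

**Example 3.3.** Put $p_j=x_{2j-1}+\sqrt{-1}\,x_{2j}$, and let
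$$f_1=\sum_{j=0}^4(p_1+jp_2)^d+\sum_{s=5}^nx_s^d\qquad(n\ge4,\ d\ge8),$$
$$f_2=\sum_{1\le i\le j\le3}(p_i+p_j)^d+\sum_{s=7}^nx_s^d\qquad(n\ge6,\ d\ge4).$$

**Lemma 3.4.** *Both $f_1$ and $f_2$ lie in $X_{n,d}\setminus Y_{n,d}$. Moreover, $f_2\in\sigma_n$.*

*Proof.* The coefficient vectors of the $p_j$ span a totally isotropic subspace. So each form is a sum $\sum(v_i\cdot x)^d$ with $v_i\cdot v_j=0$ for $i\ne j$. Its slices are linear combinations of the commuting matrices $v_iv_i^T$, and it lies in $X_{n,d}$.

Note that if the $k$-th powers of some linear forms are independent, then so are all their higher powers. To see this, differentiate a relation in a direction on which none of the forms vanishes.

The $n+1$ linear forms in $f_1$ have independent fourth powers. Since $d\ge8$, they also have independent $(d-4)$-th powers. Therefore $h_4(f_1)=n+1$, and $f_1\notin Y_{n,d}$.

The form $f_2$ has $n$ summands, so it lies in $\sigma_n$. The corresponding linear forms have independent squares and independent $(d-2)$-th powers. Hence the slices span the $n$-dimensional space $\langle v_iv_i^T\rangle$. The upper left $6\times6$ block of each matrix in this space has square zero, so the identity is not in it. The slices and the identity thus span a space of dimension $n+1$.

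For an odeco tensor, the slices and the identity are simultaneously diagonal and span a space of dimension at most $n$. This is a closed condition, so $f_2\notin Y_{n,d}$. □

To prove that the examples are smallest, we classify the possible exceptions for $n\le5$. For $n=4$ and $n=5$, we call coordinates *hyperbolic* if the quadratic form is, respectively,
$$2xx'+2yy'\qquad\text{or}\qquad2xx'+2yy'+z^2.$$

**Lemma 3.5.** *Let $n\le5$, $d\ge3$ and $f\in X_{n,d}\setminus Y_{n,d}$. Then $n\ge4$, and in suitable hyperbolic coordinates one of the following holds for a binary form $F$:*

- *(a) $n=4$ and $f=F(x,y)$;*
- *(b) $n=5$ and $f=F(x,y)+\lambda z^d$, with $\lambda\in\mathbb C$;*
- *(c) $n=5$ and $f=F(x,y)+d\,zx^{d-1}$.*

*Proof.* Let $A$ be the unital algebra generated by the slices. It is commutative and consists of symmetric matrices. The map $\mu$ is $A$-multilinear, because
$$\mu(v_1,\dots,v_{d-2},av)=L(v_1,\dots,v_{d-2})av=a\,\mu(v_1,\dots,v_{d-2},v).$$

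*Step 1: $V$ is not a cyclic $A$-module.* Suppose that $V=Ae$. Then $a\mapsto ae$ identifies $A$ with $V$. Put $\tau(a)=ae\cdot e$ and $c=L(e,\dots,e)$. The dot product and the tensor become
$$\tau(a_1a_2)\qquad\text{and}\qquad\tau(ca_1\cdots a_d).\tag{3.1}$$
By Theorem 2.2, we can approximate the multiplication of $A$ by multiplications isomorphic to that of $\mathbb C^n$. Keep the functional $\tau$ and the vector $c$ fixed. Then (3.1) defines bilinear forms $\beta_k$ and tensors $T_k$ converging to the dot product and to $T$.

For large $k$, the form $\beta_k$ is nondegenerate. Both $\beta_k$ and $T_k$ are diagonal in the basis of primitive idempotents, so $T_k$ is odeco with respect to $\beta_k$. Gram–Schmidt gives linear maps tending to the identity that carry $\beta_k$ to the dot product. Hence $T\in Y_{n,d}$, a contradiction.

*Step 2: the indecomposable case.* Assume that $V$ is not an orthogonal direct sum of two nonzero $A$-submodules. Then $A$ has no nontrivial idempotents, so it is local. Let $\mathfrak m$ be its maximal ideal.

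If some slice is outside $\mathfrak m$, then by polarization some $L(e,\dots,e)$ is invertible. The identity $L(v,e,\dots,e)e=L(e,\dots,e)v$ gives $V=Ae$, which Step 1 excludes. So the slices lie in $\mathfrak m$ and generate it.

Their common kernel is $U=(\mathfrak mV)^\perp$. By Step 1 and Nakayama's lemma,
$$\dim U=\dim V/\mathfrak mV\ge2.$$
A non-isotropic vector of $U$ would span an orthogonal direct summand of $V$. Hence $U$ is totally isotropic, which forces $\dim U=2$ and $n\in\{4,5\}$.

Choose hyperbolic coordinates in which $U$ is spanned by the basis vectors $e_{x'},e_{y'}$. Then $f$ does not involve $x'$ or $y'$. For $n=4$ this is (a).

For $n=5$ we have $\mathfrak mV=U+\mathbb Ce_z$. The slices act nilpotently on the line $\mathfrak mV/U$, so they send $e_z$ into $U$. Thus $\partial_z^2f=0$, and
$$f=F(x,y)+d\,zG(x,y).$$
Here $G\ne0$, since $e_z\notin U$. For $v_i\in\langle e_x,e_y\rangle$ we have
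$$\mu(v_1,\dots,v_{d-1})\equiv G(v_1,\dots,v_{d-1})e_z\pmod U.$$
Let $g_0,\dots,g_{d-1}$ be the entries of the binary tensor $G$. The quadrics now say that $g_ig_j$ depends only on $i+j$. These are the equations of the rational normal curve, so $G$ is a power of a linear form. A linear change of $x,y$, with the dual change of $x',y'$, gives (c).

*Step 3: the general case.* Split $V$ orthogonally into indecomposable submodules. The tensor $T$ vanishes whenever two of its arguments lie in different summands, so it is the sum of its restrictions. Each restriction has commuting slices.

An orthogonal direct sum of limits of odeco tensors is again such a limit. So some restriction lies outside its odeco variety, and by Step 2 it has the form (a) or (c). If there is another summand, that summand is a line and we obtain (b). □

**Lemma 3.6.** *In hyperbolic coordinates, the following forms lie in $Y_{n,d}$:*

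- *(i) $F(x,y)$, if $n\in\{4,5\}$ and $h(F)\le n$;*
- *(ii) $F(x,y)+\lambda z^d$, if $n=5$ and $h(F)\le4$;*
- *(iii) $F(x,y)+d\,zx^{d-1}$, if $n=5$ and $h(\partial_y^2F)\le3$.*

*Proof.* (i) Since $Y_{n,d}$ is closed, Theorem 2.3 lets us assume that $F=\sum_{i=1}^n\lambda_i\ell_i^d$, with the $\ell_i(x,y)$ pairwise non-proportional. Any three of the $\ell_i^2$ form a basis of the binary quadrics. As $n\ge4$, these squares satisfy a relation with all coefficients nonzero. After rescaling, $\sum\ell_i^2=0$.

The map $(\ell_1,\dots,\ell_n)$ is therefore an isometric embedding of $\langle e_x,e_y\rangle$ into the standard $\mathbb C^n$. By Witt's theorem it extends to an isometry $(\hat\ell_1,\dots,\hat\ell_n)$ defined on $V$. The form $\sum\lambda_i\hat\ell_i^d$ is odeco. Apply the orthogonal substitution
$$(x,y,x',y')\mapsto(x/t,\ y/t,\ tx',\ ty'),$$
which fixes $z$ if $n=5$, and multiply by $t^d$. The limit as $t\to0$ is $F$.

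(ii) This is the orthogonal direct sum of a tensor in $Y_{4,d}$, by (i), and a tensor on a line.

(iii) For any $\ell=\alpha x+\beta y$, the substitution
$$z\mapsto z+\ell,\qquad x'\mapsto x'-\alpha(z+\ell/2),\qquad y'\mapsto y'-\beta(z+\ell/2)\tag{3.2}$$
is orthogonal. Let $F_0(x,y)$ be a sum of three $d$-th powers. By (ii) and (3.2), the form
$$F_0-sx^d+s^{1-d}(z+sx)^d$$
lies in $Y_{5,d}$ for all $s\ne0$. As $s\to\infty$ it tends to $F_0+d\,zx^{d-1}$. Applying (3.2) again proves the claim for every $F=F_0+x^{d-1}\ell$.

In general, Theorem 2.3 shows that $\partial_y^2F$ is a limit of forms $\sum_{i=1}^3c_i(y+t_ix)^{d-2}$. Integrate these twice in $y$, choosing the coefficients of $x^d$ and $x^{d-1}y$ to agree with those of $F$. The resulting forms have the shape $F_0+x^{d-1}\ell$ and converge to $F$. □

We can now prove the classification.

*Proof of Theorem 3.2.* Lemma 3.4 gives all the negative statements. For the positive ones, suppose that $n\le5$ and $f\in X_{n,d}\setminus Y_{n,d}$. It suffices to show that $n\ge4$, $d\ge8$ and $h(f)>n$.

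Lemma 3.5 gives $n\ge4$ and three cases. In case (a), and in case (b) with $\lambda=0$, Lemma 3.6 gives $h(f)=h(F)>n$.

In case (b) with $\lambda\ne0$, it gives $h(F)\ge5$. For $1\le k\le d-1$ we have $h_k(f)=h_k(F)+1$, so $h(f)\ge6$.

In case (c), it gives $h(\partial_y^2F)\ge4$. Let $1\le k\le d-1$. The derivatives of $f$ of order $k$ include a nonzero multiple of $x^{d-k}$ and all derivatives of $\partial_yF$ of order $k-1$. The operator $\partial_y$ kills the former, and sends the latter to the derivatives of $\partial_y^2F$ of order $k-1$. There is also the derivative $\partial_x^kf$, which is independent of these because it involves $z$. Hence
$$h_k(f)\ge2+h_{k-1}(\partial_y^2F),$$
and $h(f)\ge6$.

In every case $h(F)\ge5$ or $h(\partial_y^2F)\ge4$. By Theorem 2.3, either inequality forces $d\ge8$. □

## 4 The Ideal of the Odeco Variety

Example 3.3 shows that the prime ideal conjecture cannot hold in all orders once $n\ge4$. In this section we show that this bound is sharp.

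**Theorem 4.1.** *For every $d\ge3$, the quadrics (1.1) generate the prime ideal of $Y_{3,d}$. This variety is normal and has degree $\binom{2d-1}{3}$.*

**Example 4.2** ($n=3$ and $d=3,4$). The degrees are $10$ and $35$, in agreement with the computations in [11, Examples 4.3 and 4.4].

The proof uses vector bundles in the manner of Kempf and Weyman [13]. Their base is the quintic del Pezzo threefold, whose description by commuting matrices is known [7, 9]. We first find the coordinate ring of tuples of commuting symmetric matrices. We then impose the linear conditions that make such a tuple the slices of a tensor.

Let $V=\mathbb C^3$, and let $P$ be the space of traceless symmetric matrices. It is the irreducible five-dimensional representation of $\mathfrak{so}_3\cong\mathfrak{sl}_2$. The entries of the commutator span a three-dimensional space $\Omega\subset\Lambda^2P^*$, consisting of the forms
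$$\omega_\xi(M,N)=\operatorname{tr}(\xi[M,N]),\qquad\xi\in\mathfrak{so}_3.$$
The kernel of $\omega_\xi$ is the kernel of $\xi$ acting on $P$. For $\xi\ne0$, it is a line.

Let $\mathrm{Gr}$ be the Grassmannian of planes in $P$, with tautological subbundle $\mathcal U$. Let $B\subset\mathrm{Gr}$ be the zero scheme of $\Omega\subset H^0(\mathcal O(1))$. Its points are the planes of commuting matrices. The differential of $\omega_\xi$ vanishes at such a plane only if the plane lies in $\ker\omega_\xi$, which is impossible for $\xi\neq0$. So $B$ is a smooth threefold, with Koszul resolution
$$0\to\mathcal O(-3)\to\mathcal O(-2)^3\to\Omega\otimes\mathcal O(-1)\to\mathcal O\to\mathcal O_B\to0.\tag{4.1}$$

We use two standard facts about a finite resolution $\cdots\to C_1\to C_0\to\mathcal M\to0$ of sheaves. Both follow by splitting it into short exact sequences.

- **(H1)** If $H^{i+s}(C_s)=0$ for all $s\ge0$, then $H^i(\mathcal M)=0$.
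- **(H2)** If $H^s(C_s)=0$ for $s\ge1$ and $H^{s-1}(C_s)=0$ for $s\ge2$, then $H^0(C_1)\to H^0(C_0)\to H^0(\mathcal M)\to0$ is exact.

For integers $a\ge b$, put $\mathcal S_{a,b}=S^{a-b}\mathcal U^*\otimes\mathcal O(b)$.

**Lemma 4.3.**

1. *If $i\ge1$, $a\ge-1$ and $b\ge-i$, then $H^i(B,\mathcal S_{a,b})=0$.*
2. *If $b\ge0$, the following sequence is exact:*
$$\Omega\otimes H^0(\mathrm{Gr},\mathcal S_{a-1,b-1})\to H^0(\mathrm{Gr},\mathcal S_{a,b})\to H^0(B,\mathcal S_{a,b})\to0.$$

*In particular, $H^0(\mathcal O_B)=\mathbb C$, so $B$ is irreducible.*

*Proof.* Apply Bott's theorem [13, Chapter 4] to the shifted weight $(a+4,b+3,2,1,0)$. It shows that $H^j(\mathrm{Gr},\mathcal S_{a,b})$ vanishes except in three cases:
$$j=0,\ b\ge0;\qquad j=3,\ a\ge-1,\ b\le-4;\qquad j=6,\ a\le-5.$$
Tensor (4.1) with $\mathcal S_{a,b}$. The term in position $s\le3$ is a sum of copies of $\mathcal S_{a-s,b-s}$.

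In part 1, we always have $a-s\ge-4$, and $i+s=3$ implies $b-s\ge-3$. So (H1) applies. In part 2, the only group in (H2) that needs checking is $H^3(\mathcal S_{a-3,b-3})$, which vanishes because $b-3\ge-3$. □

Let $W$ be a vector space of finite dimension at least two. We view $\operatorname{Sym}(W\otimes S^2V)$ as the ring of polynomials on tuples of symmetric matrices indexed by a basis of $W$. Let $\mathfrak c$ be the ideal generated by the entries of their commutators. On $B$, consider the bundle of commuting matrices
$$\mathcal A=\mathcal O_B\cdot I\oplus\mathcal U.$$

**Lemma 4.4.** *Restriction to tuples in the fibers of $\mathcal A$ gives an isomorphism*
$$\operatorname{Sym}(W\otimes S^2V)/\mathfrak c\ \cong\ \bigoplus_{k\ge0}H^0\big(B,S^k(W\otimes\mathcal A^*)\big).$$

*Proof.* The traces are free variables on both sides, so we may replace $S^2V$ by $P^*$ and $\mathcal A$ by $\mathcal U$.

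We first claim that $\Omega\wedge P^*=\Lambda^3P^*$. By duality, it suffices to show that a form $\eta\in\Lambda^2P^*$ with $\Omega\wedge\eta=0$ is zero. Given $0\ne\omega\in\Omega$, choose a basis of $P^*$ with $\omega=\epsilon_1\wedge\epsilon_2+\epsilon_3\wedge\epsilon_4$. The equation $\omega\wedge\eta=0$ forces $\eta$ to have no terms involving $\epsilon_5$. So $\ker\omega\subseteq\ker\eta$. The lines $\ker\omega$ span a nonzero subrepresentation of $P$, which is all of $P$. This proves the claim.

By Laplace expansion, the claim implies that $\mathfrak c$ contains the $3\times3$ minors of the $5\times\dim W$ matrix of variables. By the Cauchy formula and the Borel–Weil theorem [13], the quotient by these minors is
$$\bigoplus_{a\ge b\ge0}S_{(a,b)}W\otimes H^0(\mathrm{Gr},\mathcal S_{a,b})=H^0\big(\mathrm{Gr},\operatorname{Sym}(W\otimes\mathcal U^*)\big).$$
By Lemma 4.3, restriction to $B$ is surjective, with kernel
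$$\bigoplus_{a\ge b\ge1}S_{(a,b)}W\otimes\big(\Omega\cdot H^0(\mathrm{Gr},\mathcal S_{a-1,b-1})\big).\tag{4.2}$$

In $\operatorname{Sym}(W\otimes\mathcal U^*)$, consider the multiplication of the summands indexed by $(1,1)$ and $(a-1,b-1)$. It is the tensor product of the isomorphism $\mathcal O(1)\otimes\mathcal S_{a-1,b-1}\cong\mathcal S_{a,b}$ with a $GL(W)$-equivariant map
$$\Lambda^2W\otimes S_{(a-1,b-1)}W\to S_{(a,b)}W.$$
The latter map is nonzero because a symmetric algebra is a domain. It is therefore surjective, since its target is irreducible. Hence (4.2) is generated by $\Lambda^2W\otimes\Omega$, which is the space of commutator entries. □

Next we describe the linear conditions on slices. The $(d-2)$-th power of the irrelevant ideal of $S=\operatorname{Sym}V$ has the linear (Eagon–Northcott) resolution
$$0\to W_2\otimes S(-d)\to W_1\otimes S(1-d)\to W_0\otimes S(2-d)\to S_{\ge d-2}\to0.\tag{4.3}$$
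Here $W_0=S^{d-2}V$ has dimension $\binom d2$, and $\dim W_2=\binom{d-1}2$. Put
$$K=\ker(W_0\otimes S^2V\to S^dV).$$
By (4.3), $K$ is the image of $W_1\otimes V$. The linear forms in $K$ cut out the tuples of matrices that are the slices of a symmetric tensor. Taking $W=W_0$, we therefore have
$$\mathbb C[u_\alpha]/J_{3,d}=\operatorname{Sym}(W_0\otimes S^2V)/(\mathfrak c+(K)).\tag{4.4}$$

**Lemma 4.5.** *There is a vector bundle $\mathcal E$ of rank three on $B$ with an exact sequence*
$$0\to W_2\otimes\mathcal A\to W_1\otimes V\otimes\mathcal O_B\to W_0\otimes\mathcal A^*\to\mathcal E\to0.\tag{4.5}$$
*The middle map is induced by the map $W_1\otimes V\to W_0\otimes S^2V$ of (4.3).*

*Proof.* We first show that every plane in $B$ contains a matrix with a cyclic vector. The planes that do not form a closed $SO_3$-invariant subset. If this subset were nonempty, it would contain a fixed point of a Borel subgroup.

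The only plane in $P$ fixed by that subgroup is the span of its two top weight spaces. This plane is $\langle N,N^2\rangle$, where $N=vw^T+wv^T$, with $v\ne0$ isotropic and $w$ a unit vector orthogonal to $v$. Since $N^2=vv^T\ne0$ and $N^3=0$, the matrix $N$ has a cyclic vector. So the subset is empty.

The centralizer of a $3\times3$ matrix $M$ with a cyclic vector is the three-dimensional algebra $\mathbb C[M]$. Hence each fiber of $\mathcal A$ is such an algebra. It follows that $\mathcal A$ is a sheaf of commutative algebras and that $V\otimes\mathcal O_B$ is an invertible $\mathcal A$-module.

This module defines a line bundle $\mathcal L$ on the finite flat triple cover $p:Z=\operatorname{Spec}\mathcal A\to B$. We have
$$p_*\mathcal O_Z=\mathcal A,\qquad p_*\mathcal L=V\otimes\mathcal O_B,\qquad p_*\mathcal L^2\cong\mathcal A^*.$$
The last map sends $v\otimes w$ to the functional $M\mapsto Mv\cdot w$. It is well defined because the matrices in $\mathcal A$ are symmetric and commute. It is an isomorphism because it is a surjection between bundles of rank three.

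The sections $V$ generate $\mathcal L$, so they define a map $Z\to\mathbb P^2$. Twisting (4.3) by $d$ gives an exact sequence of vector bundles on $\mathbb P^2$. It remains exact after pullback to $Z$ and pushforward along the finite map $p$. The result is (4.5), with $\mathcal E=p_*\mathcal L^d$. □

We now combine the three lemmas.

*Proof of Theorem 4.1.* Put $\mathcal G=W_0\otimes\mathcal A^*$, and consider the ring homomorphism
$$\phi:\bigoplus_kH^0(B,S^k\mathcal G)\to\bigoplus_kH^0(B,S^k\mathcal E).$$
We claim that $\phi$ is surjective and that $K$ generates its kernel.

Fix $k\ge1$. Let $C_\bullet$ be the $k$-th tensor power of the three-term resolution of $\mathcal E$ in (4.5). Since (4.5) splits locally, $C_\bullet$ resolves $\mathcal E^{\otimes k}$.

In (4.5), the bundle $\mathcal U$ occurs only in homological position two. All other summands are $\mathcal O_B$ or $\mathcal U^*$. Hence $C_s$ is a sum of bundles
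$$\mathcal U^{\otimes j}\otimes(\mathcal U^*)^{\otimes l},\qquad j\le s/2.$$
Each summand $\mathcal S_{a,b}$ of such a bundle has $b\ge-j$ and $2a\ge a+b\ge-j$.

The groups in (H2) are $H^i(C_s)$ with $i\ge1$ and $s\in\{i,i+1\}$. They vanish for $i>3$ because $\dim B=3$. For $1\le i\le3$ we have $j\le(i+1)/2\le\min(i,2)$. So $b\ge-i$ and $a\ge-1$, and these groups vanish by Lemma 4.3. Thus
$$H^0(C_1)\to H^0(\mathcal G^{\otimes k})\to H^0(\mathcal E^{\otimes k})\to0$$
is exact.

Since the middle bundle of the resolution is trivial, $H^0(C_1)$ is a sum of $k$ copies of $W_1\otimes V\otimes H^0(\mathcal G^{\otimes(k-1)})$. The first map inserts an element of $K$ in one of the $k$ positions. Symmetrizing proves the claim.

By the claim, Lemma 4.4 and (4.4),
$$\mathbb C[u_\alpha]/J_{3,d}\ \cong\ \bigoplus_kH^0(B,S^k\mathcal E).\tag{4.6}$$
The right side is the ring of regular functions on the total space of $\mathcal E^*$, which is smooth and irreducible. It is therefore a normal domain, and $J_{3,d}$ is prime. Its zero set is $Y_{3,d}$ by Lemma 3.5.

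It remains to compute the degree. By (4.5), the sections $S^dV$ generate $\mathcal E$. So the total space of $\mathcal E^*$ maps properly onto $Y_{3,d}$, with connected fibers by (4.6). Both varieties have dimension six, so this map is birational. Hence $\deg Y_{3,d}=\int_Bc(\mathcal E^*)^{-1}$.

Let $c_1,c_2$ be the Chern classes of $\mathcal U^*$, and let $\pi_j$ be the power sums of its Chern roots. On $B$, the numbers $c_1^3=5$ and $c_1c_2=2$ are the degrees of the Grassmannians of planes in $\mathbb C^5$ and $\mathbb C^4$. Therefore
$$\pi_1^3=5,\qquad\pi_1\pi_2=1,\qquad\pi_3=-1.$$
Put $r=d-1$. Then $\dim W_0-\dim W_2=r$ and $\dim W_0+\dim W_2=r^2$, so (4.5) gives
$$c(\mathcal E^*)^{-1}=\exp\Big(r\pi_1+\frac{r^2\pi_2}2+\frac{r\pi_3}3\Big).$$
The part of degree three is
$$\frac{5r^3}6+\frac{r^3}2-\frac r3=\binom{2d-1}3.\qquad\square$$

**Corollary 4.6.** *The quadrics (1.1) generate the prime ideal of $Y_{n,d}$ for every $d\ge3$ if and only if $n\le3$.*

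*Proof.* The case $n=1$ is trivial, $n=2$ is [12, Theorem 3.6], and $n=3$ is Theorem 4.1. For $n\ge4$, apply Lemma 3.4 with $d=8$. □

Together with Theorem 2.1, these results decide the prime ideal conjecture outside a list of sixteen pairs $(n,d)$. Eight have $d=3$ and $4\le n\le11$. For the other eight, Theorem 3.2 reduces the conjecture to the following question, which we leave open.

**Question 4.7.** Is $J_{n,d}$ radical for $n\in\{4,5\}$ and $4\le d\le7$?
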